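# DOUBLE OR NOTHING! THE SIMULATION BUDGET FOR SCREENING CONVEX FUNCTIONS, WITH AND WITHOUT GRADIENT ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much simulation is needed to screen a $q$-dimensional solution space when the confidence guarantee may rely only on convexity. A procedure must retain the $\delta$-optimal solutions and remove every solution that is not $\Delta$-optimal. At every well-conditioned function and for small $\Delta$, the optimal budget has order $\min\{q^2\sigma^2/(\lambda\Delta),\,q^4\tau^2/\Delta^2\}\,e^{\Theta(q\delta/\Delta)}$. Here $\lambda$ is the curvature, and $\sigma^2$ and $\tau^2$ are the variances of the gradient and performance estimators. A new sequential procedure attains this budget. No procedure with a fixed experimental set attains it in general.

## 1 INTRODUCTION

Suppose that the expected output of a stochastic simulation is a convex function of $q$ continuous decision variables. A decision-maker wants a subset of solutions that contains all the good ones and none of the clearly bad ones. A search algorithm cannot supply this, because finding one good solution says nothing about whether there are others far away.

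Plausible screening (PS) uses convexity to rule out solutions that were never simulated (Eckman et al. 2022; Zhao et al. 2025). Eckman et al. (2021) added stochastic gradient estimators, giving one method that uses them alongside performance estimators (PSG) and one that uses them alone (PSOG). They proved confidence guarantees with cutoffs that do not depend on $q$, and identified the limiting subsets for a fixed experimental set. Their results do not say how many replications produce a useful subset, or whether this number must be exponential in $q$. They also left open how screening power depends on the relative variability of the two estimators.

Related work has other targets. Lan et al. (2012) and Aolaritei and Jordan (2025) certify the optimality gap of a solution found by stochastic approximation. Cai et al. (2023) construct locally optimal confidence intervals for the minimizer of a univariate convex function. Zhu et al. (2016) study the local complexity of estimating a minimizer from noisy gradients, with an adaptive algorithm for $q=1$. Zheng et al. (2026) identify near-optimal regions in continuous simulation optimization, with budgets whose exponents grow with the dimension. In the absence of noise, Brieden et al. (2001) show that polynomially many oracle calls determine the radius of a convex body only to a factor of order $\sqrt{q/\log q}$. That barrier is the precursor of the exponential factor below.

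We bound the budget from above and below, over all sequential designs and all methods of inference. For fixed condition number and confidence level, Theorem 6 gives the order

$$\min\left\{\frac{q^2\sigma^2}{\lambda\Delta},\ \frac{q^4\tau^2}{\Delta^2}\right\}\exp\left(\Theta\left(\frac{q\delta}{\Delta}\right)\right),$$

apart from an additive term that is negligible for small $\Delta$. The familiar costs of finding one $\epsilon$-optimal solution are $q\sigma^2/(\lambda\epsilon)$ with gradients and $q^2\tau^2/\epsilon^2$ without (Agarwal et al. 2012; Shamir 2013). Thus, when $\delta\le\Delta/q$, *screening at tolerance $\Delta$ costs as much as optimizing at tolerance $\Delta/q$.*

The upper bound comes from a nonlinear analogue of the noisy power method (Hardt and Price 2014; see also Needell et al. 2022). It tests all directions at once using about $\log q$ rounds of stochastic gradient descent.

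Section 2 states the problem and Section 3 presents the procedure. Sections 4 and 5 implement it with only gradients and with only performances. Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the appendix.

## 2 SETTING AND GOALS

We largely follow the notation of Eckman et al. (2021). The symbols $C,C_0,C_1,c_1$ denote positive absolute constants, and $C$ may change between appearances. Norms are Euclidean or spectral, $\mathbb B(c,R)$ is a closed ball, and $0<\alpha\le1/16$.

### 2.1 Stochastic Simulation with Sequential Sampling

Let $\mathscr X\subseteq\mathbb R^q$ be closed and convex, and let $\mathscr M$ be the set of differentiable convex functions on $\mathscr X$. A replication at $x$ returns unbiased estimators $Y(x)$ of $\mu(x)$ and $G(x)$ of $\nabla\mu(x)$, independently of the past given $x$.

A *procedure* chooses each solution to simulate using earlier outputs and its own randomization. It then returns a subset $\mathscr S\subseteq\mathscr X$. Its *budget* is a deterministic bound on its number of replications. It is *one-shot* if it chooses the experimental set and sample sizes before seeing any output, as PS, PSG, and PSOG do.

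We compare upper and lower bounds in the model

$$\mathscr X=\mathbb R^q,\qquad Y(x)\sim\mathscr N(\mu(x),\tau^2),\qquad G(x)\sim\mathscr N(\nabla\mu(x),\sigma^2I),\tag{1}$$

with $Y(x)$ and $G(x)$ independent. The upper bounds use only the marginal distributions. The lower bounds extend to any joint covariance $\Psi(x)\succeq\mathrm{diag}(\tau^2,\sigma^2I)$, because a procedure can add the extra noise itself.

Let $\mathscr M(\lambda,\kappa)$ be the set of $\lambda$-strongly convex functions on $\mathbb R^q$ whose gradients are Lipschitz with constant $\Lambda\equiv\kappa\lambda$. We measure screening power on this class, but always require confidence on all of $\mathscr M$.

### 2.2 Acceptable Solutions

Define $\mathscr A_\epsilon\equiv\{x\in\mathscr X:\mu(x)\le\inf_{\mathscr X}\mu+\epsilon\}$. The decision-maker specifies $0\le\delta<\Delta$. Solutions in $\mathscr A\equiv\mathscr A_\delta$ are acceptable, and solutions outside $\mathscr A_\Delta$ should be screened out.

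### 2.3 Confidence and Resolution

**Definition 1** (Confidence) A procedure has *pointwise confidence* if $\mathbb P(x_0\in\mathscr S)\ge1-\alpha$ for all $\mu\in\mathscr M$ and $x_0\in\mathscr A$. It has *set-wise confidence* if $\mathbb P(\mathscr A\subseteq\mathscr S)\ge1-\alpha$ for all $\mu\in\mathscr M$.

**Definition 2** (Resolution) A procedure *resolves* $\mu$ if $\mathbb P(\mathscr S\subseteq\mathscr A_\Delta)\ge1/2$ when the performance function is $\mu$.

Pointwise confidence is the finite-sample guarantee of PSG and PSOG. Set-wise confidence, studied for finitely many systems by Zhao and Eckman (2026), is stronger. Our lower bounds assume the weaker guarantee and our procedures deliver the stronger one.

## 3 SCREENING BY REPEATED DOUBLING

Suppose an acceptable solution $x_0$ lies at a large distance $R$ from a center $c$, in direction $u$. Convexity gives $\nabla\mu(x)^\top(x_0-x)\le\delta$, so gradient descent cannot move far away from $x_0$. Within distance $r$ of $c$, it can therefore reduce the coordinate $u^\top(x-c)$ only by about $r^2/R$. A random start at distance $r$ has a coordinate of about $r/\sqrt q$, which survives the descent if $R\gg r\sqrt q$.

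If the descent returns close to $c$, the cosine between $x-c$ and $u$ must then have grown. We stretch the displacement and descend again. A cosine cannot keep doubling, so a streak of about $\log q$ returns is evidence that no such $x_0$ exists in any direction.

To treat both kinds of estimators, we work with *stochastic cuts*. A cut at $x$ is a random pair $(G,B)\in\mathbb R^q\times\mathbb R$, generated from fresh replications, that represents the inequality $G^\top(x_0-x)\le B$.

The procedure has the following inputs:

- a point $x_{\rm init}\in\mathscr X$, a radius $r>0$, and a number $\ell\in[1,q]$;
- a positive definite matrix $P$ with trace one;
- an integer $J\ge J_0$, where $J_0$ is the least integer with $2^{J_0}>8\sqrt q$;
- for each scale $r_j\equiv2^jr$ with $0\le j<J$, a way to generate cuts, and positive numbers $K_j$ and $h_j\ge\delta$.

We use the moment condition

$$\mathbb E\exp\left(\frac{(v^\top G)^2}{K_j^2\,v^\top Pv}\right)\le2\quad\text{for all }v\ne0.\tag{2}$$

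**Definition 3** (Valid cuts) The cuts are *valid* if $|B-\delta|\le K_jr_j$ at scale $j$ and one of the following holds for $W\equiv G^\top(x_0-x)-B$, for all $\mu\in\mathscr M$, $j<J$, $x\in\mathscr X$, and $x_0\in\mathscr A$:

- (V1) The distribution of $W$ is symmetric about a nonpositive number.
- (V2) $\mathbb EW\le0$ and (2) holds.

**Definition 4** (Informative cuts) The cuts are *informative* for $\mu$ at $x^*\in\mathscr X$ if $\|x_{\rm init}-x^*\|\le2^Jr$ and, for all $j<J$ and $x\in\mathscr X\cap\mathbb B(x^*,12r_j)$, condition (2) holds, $\mathbb EB\le30h_j$, and

$$(\mathbb EG)^\top(x-x^*)\ge h_j\left(2\|x-x^*\|/r_j-1\right).\tag{3}$$

Let $n_j\equiv q+K_j^2r_j^2/h_j^2$. A *descent* from $y$ at scale $j$ with parameter $b\ge1$ uses

$$T=\lceil C_0bn_j\rceil,\qquad \eta=\frac{50r_j^2}{h_jT},\qquad x_1=\Pi(y),\qquad x_{t+1}=\Pi(x_t-\eta G_t)\quad(t\le T).$$

Here $(G_t,B_t)$ is a cut at $x_t$, $C_0$ is sufficiently large, and $\Pi$ is projection onto $\mathscr X$ unless stated otherwise. The descent is *stable* at time $t$ if

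$$\sum_{i<t}G_iG_i^\top\preceq4K_j^2TP\qquad\text{and}\qquad\sum_{i<t}B_i\le31h_jT.\tag{4}$$

Both conditions are observable. The *double-or-nothing* (DN) procedure has three steps.

**Step 1 (Center).** Set $z_J=x_{\rm init}$. For $j=J-1,\dots,0$, run a descent from $z_{j+1}$ at scale $j$ with $b=j+\log(10/\alpha)$, projecting onto $\mathscr X\cap\mathbb B(z_{j+1},2r_j)$. Let $z_j$ be the average of $x_1,\dots,x_T$. Finally set $c=z_0$.

**Step 2 (Play).** Set $p=e^{-\ell}/100$ and play $m=\lceil20\log(2/\alpha)/p\rceil$ independent trials.

A trial starts at $y_0=c+4r(\theta+Z)$. Here $\theta$ is uniform on the unit sphere and $Z=\sum_i\pm\sqrt{p_i}\,e_i$, with independent fair signs and orthonormal eigenpairs $(p_i,e_i)$ of $P$. Round $j=0,\dots,J_0-1$ is a descent from $y_j$ at scale $j$ with $b=\ell+j+10$. On reaching $x_t$, apply the first applicable rule:

1. If $\|x_t-c\|>11r_j$ or (4) fails, the trial is lost.
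2. If $\|x_t-c\|\le2r_j$, the round is won and $y_{j+1}=c+8(x_t-c)$.
3. If $t=T+1$, the trial is lost.

The trial is won if all its rounds are won.

**Step 3 (Screen).** If fewer than $mp/2$ trials are lost, return
$$\mathscr S=\mathscr X\cap\mathbb B(c,R),\qquad R\equiv6400\,r\sqrt{q/\ell}.$$
Otherwise return $\mathscr X$.

Step 1 is a standard restarting scheme (Juditsky and Nesterov 2014). The inference rests on Step 2.

**Theorem 1** With valid cuts, DN has set-wise confidence.

**Theorem 2** DN has budget at most $Ce^{2\ell}\log(1/\alpha)\sum_{j<J}(j+1)n_j$. If the cuts are valid and are informative for $\mu$ at $x^*$, then $\mathscr S\subseteq\mathbb B(x^*,2R)$ with probability at least $1-\alpha$.

## 4 SCREENING WITH ONLY GRADIENTS

The *gradient cut* is $(G(x),\delta)$, which represents the inequality underlying PSOG. It satisfies (V1) whenever $G(x)$ is symmetrically distributed about $\nabla\mu(x)$. This includes the normal model of Eckman et al. (2021), with unknown covariances that vary across solutions. In that model DN has set-wise confidence for every choice of inputs. Poorly chosen inputs can cost power but not confidence.

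To tune DN for $\mathscr M(\lambda,\kappa)$, let $D$ bound the distance from $x_{\rm init}$ to the minimizer. Set $C_1=16\cdot6400^2$, suppose that $\Delta\ge C_1\kappa\delta$, and take

$$\ell=\max\left\{1,\frac{C_1\kappa q\delta}{\Delta}\right\},\qquad r^2=\frac{8\ell\Delta}{C_1\Lambda q},\qquad h_j=\frac{\lambda r_j^2}{8}.\tag{5}$$

Let $J$ be the least integer with $J\ge J_0$ and $2^Jr\ge D$. Then $J\le CL$, where $L\equiv\log(2q+q\Lambda D^2/\Delta)$.

**Theorem 3** Let $\mathscr X=\mathbb R^q$, $\mu\in\mathscr M(\lambda,\kappa)$, and $\Delta\ge C_1\kappa\delta$. Suppose $G(x)$ is normal with covariance at most $\Sigma\succ0$. Use gradient cuts with (5), $P=(\Sigma/\mathrm{tr}\,\Sigma+I/q)/2$, and $K_j^2=C(\mathrm{tr}\,\Sigma+q\Lambda^2r_j^2)$. Then $\mathbb P(\mathscr S\subseteq\mathscr A_\Delta)\ge1-\alpha$, and the budget is at most

$$C\kappa^2e^{C\kappa q\delta/\Delta}\left(\frac{q\,\mathrm{tr}\,\Sigma}{\lambda\Delta}+qL^2\right)\log(1/\alpha).$$

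DN can also adapt to a convex function whose growth is unknown. Let $r_\mu(\gamma)$ be the infimum of those $s>0$ for which some minimizer $x^*$ satisfies
$$\mu(x)\ge\mu(x^*)+\delta+\gamma s\quad\text{for all }x\in\mathscr X\text{ with }\|x-x^*\|\ge s.$$
This radius plays the role of the modulus of continuity in Zhu et al. (2016).

**Theorem 4** Let $\mathscr X$ be compact with diameter $D>0$. Suppose $G(x)$ is symmetric about $\nabla\mu(x)$. Given $0<\gamma\le\bar\sigma$ and an integer $k\ge1$, there is a procedure with set-wise confidence and budget at most

$$Ck(k+\log q)^2\log(k/\alpha)\,q\bar\sigma^2/\gamma^2$$

that has the following property. For every $\mu\in\mathscr M$ such that $\mathbb E\exp((v^\top G(x))^2/\bar\sigma^2)\le2$ for all $x$ and all unit $v$, with probability at least $1-\alpha$ the set $\mathscr S$ lies in a ball of radius $C\sqrt q\max\{r_\mu(\gamma),2^{-k}D\}$.

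For a $\lambda$-strongly convex function and $\delta=0$, we have $r_\mu(\gamma)\le2\gamma/\lambda$. A radius $R$ then costs $q^2\bar\sigma^2/(\lambda R)^2$ replications up to logarithmic factors, without knowledge of $\lambda$.

## 5 SCREENING WITH ONLY PERFORMANCES

Convexity alone does not bound the bias or variance of a finite-difference estimator. We control the variance by recording only the sign of a comparison. We estimate the bias and charge it to $B$.

Assume $\mathscr X=\mathbb R^q$ and $Y(x)\sim\mathscr N(\mu(x),\tau^2)$ with $\tau$ known. At scale $j$, use (5) and set

$$s=\frac{r_j}{4\kappa},\qquad\omega^2=2\tau^2+(26h_j)^2,\qquad\nu=\omega\sqrt{\pi/2}.$$

A comparison of $y$ with $x$ is $U(y)\equiv\nu\,\mathrm{sign}(Y(y)-Y(x)+\zeta)$, computed from two fresh replications and an independent $\zeta\sim\mathscr N(0,(26h_j)^2)$. Draw $\theta$ uniformly from the unit sphere and $V$ uniformly from the unit ball. The *comparison cut* at $x$ is

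$$G=\frac qs\,U(x+s\theta)\,\theta,\qquad B=\delta+q\big(U(x+s\theta)-U(x+sV)\big).\tag{6}$$

The vector $G$ applies the spherical estimator of Flaxman et al. (2005) to a monotone transformation of $\mu$. The correction in $B$ makes the cut valid for every convex function, even when $\lambda$ and $\kappa$ are misspecified.

**Theorem 5** Let $\Delta\ge C_1\kappa\delta$. With comparison cuts, $P=I/q$, and $K_j=2q\nu/s$, DN has set-wise confidence and budget at most

$$C\kappa^4e^{C\kappa q\delta/\Delta}\left(\frac{q^4\tau^2}{\Delta^2}+q^2L^2\right)\log(1/\alpha).$$

If $\mu\in\mathscr M(\lambda,\kappa)$ has its minimizer within $D$ of $x_{\rm init}$, then $\mathbb P(\mathscr S\subseteq\mathscr A_\Delta)\ge1-\alpha$.

## 6 THE OPTIMAL BUDGET

Our main result shows that the cheaper of these two procedures is optimal. The lower bound holds at each individual function, even for a procedure designed with that function in mind.

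**Theorem 6** Assume (1), let $\mu\in\mathscr M(\lambda,\kappa)$, and define

$$M\equiv\min\left\{\frac{q^2\sigma^2}{\lambda\Delta},\ \frac{q^4\tau^2}{\Delta^2}\right\}.$$

(a) Every procedure that has pointwise confidence and resolves $\mu$ has budget at least
$$(C\kappa^4)^{-1}\,e^{q\delta/(16\kappa\Delta)}\,M\log(1/\alpha).$$

(b) If $\Delta\ge C_1\kappa\delta$, a version of DN has set-wise confidence, satisfies $\mathbb P(\mathscr S\subseteq\mathscr A_\Delta)\ge1-\alpha$, and has budget at most
$$C\kappa^4\,e^{C\kappa q\delta/\Delta}\,(M+q^2L^2)\log(1/\alpha).$$

Suppose that $\kappa$ is bounded and $M\ge q^2L^2$, as holds for small $\Delta$. When $\delta=O(\Delta/q)$, the two bounds agree up to a constant factor. In this regime gradient estimators reduce the order of the budget exactly when $\sigma^2/\tau^2\ll q^2\lambda/\Delta$. Combining the two estimators gains at most a constant factor over the better one.

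The theorem also locates the curse of dimensionality. If $M$ is polynomial in $q$, a polynomial budget suffices if and only if $\Delta/\delta$ is at least of order $q/\log q$.

Sequential sampling is needed for the gradient term.

**Theorem 7** Assume (1) and let $\mu(x)=\lambda\|x\|^2/2$. Every one-shot procedure that has pointwise confidence and resolves $\mu$ has budget at least

$$C^{-1}\min\left\{\frac{q^{5/2}\sigma^2}{\lambda\Delta},\ \frac{q^4\tau^2}{\Delta^2}\right\}.$$

For $\delta=0$, fixed $\alpha$, and small $\Delta$, each of PS, PSG, and PSOG therefore needs at least of order $\sqrt q$ times the budget of DN, whatever experimental set it uses.

Finally, the factor $q$ between screening and optimizing persists for ill-conditioned problems. With Hessian $H$ and gradient covariance $\Sigma$, averaged stochastic approximation reaches a small gap $\Delta$ in about $\mathrm{tr}(H^{-1}\Sigma)/\Delta$ replications (Polyak and Juditsky 1992).

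**Theorem 8** Let $\mathscr X=\mathbb R^q$ and $\delta=0$, and suppose that only $G(x)\sim\mathscr N(\nabla\mu(x),\Sigma)$ is observed, with $\Sigma\succ0$. Consider all quadratics with Hessian $H\succ0$ whose minimizers lie in a fixed ball. Set
$$\Gamma=H^{-1/2}\Sigma H^{-1/2},\qquad\beta=\log\left(2\|\Gamma^{-1}\|\,\mathrm{tr}\,\Gamma/q\right).$$
For all sufficiently small $\Delta$:

(a) A budget of $Cq\,\mathrm{tr}\,\Gamma\log(1/\alpha)/\Delta$ suffices to resolve all these functions with set-wise confidence.

(b) If $\mathrm{tr}\,\Gamma\ge8\beta\|\Gamma\|$, a budget of $q\,\mathrm{tr}\,\Gamma/(C\beta\Delta)$ is necessary to resolve all of them with pointwise confidence.

## 7 CONCLUSION

We identified the order of the budget for screening under convexity, the noise level at which gradient estimators become worthwhile, and the tolerances for which screening is tractable in high dimensions.

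The results concern orders of growth. The constants in DN are large, and we have not tested it numerically. The dependence on $\kappa$, the constant in the exponent, and the exact one-shot budget remain open. It would also be useful to extend comparison cuts to unknown, unequal variances, which gradient cuts already allow.

## 8 APPENDIX

### 8.1 Useful Lemmas for DN

We use three standard facts (Ball 1997; Vershynin 2018).

- If $\mathbb E e^{X^2/s^2}\le2$, then $\mathbb Ee^{t(X-\mathbb EX)}\le e^{Ct^2s^2}$ for all $t$.
- There is a set of at most $9^q$ unit vectors $w$ such that $\|A\|\le2\max_w|w^\top Aw|$ for every symmetric $A$.
- If $\rho$ is a coordinate of a uniform unit vector, then $\mathbb P(\rho>t)\le e^{-qt^2/2}$ for $t\ge0$. The even moments of $\sqrt q\rho$ are at most those of a standard normal.

The last fact and the Cauchy–Schwarz inequality give

$$\mathbb E\left[\rho^k\mathbf 1\{\rho>t\}\right]\le Cq^{-k/2}e^{-qt^2/4}\quad\text{for }k=4,6,8.\tag{7}$$

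Let $\varepsilon\equiv2500/C_0\le10^{-3}$, and write $\mathbb E_i$ for expectation given the history before the $i$th cut. The choices of $T$ and $\eta$ imply

$$\eta^2T\left(K_j^2+h_j^2/r_j^2\right)\le\varepsilon r_j^2/b.\tag{8}$$

Taking traces in (4) then shows that a stable descent has $\eta^2\sum_{i<t}\|G_i\|^2\le r_j^2$. Since projections are nonexpansive, every $z$ in the projection set satisfies

$$\|x_t-z\|^2\le\|y-z\|^2+2\eta\sum_{i<t}G_i^\top(z-x_i)+\eta^2\sum_{i<t}\|G_i\|^2.\tag{9}$$

The first lemma adapts inequalities of de la Peña (1999) and Bercu and Touati (2008).

**Lemma 1** Let $W_i$ be adapted. Suppose either that each $W_i$ is conditionally symmetric about a nonpositive number, and set $v_i=0$; or that $\mathbb E_iW_i\le0$, and set $v_i=\mathbb E_iW_i^2<\infty$. For a bounded stopping time $n$ and $w,v>0$,

$$\mathbb P\Big(\sum_{i\le n}W_i\ge w,\ \sum_{i\le n}(W_i^2+v_i)\le v\Big)\le e^{-w^2/(2v)}.$$

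*Proof of Lemma 1.* Let $f(a)=e^{a-a^2/2}$. We claim that $f(a)+f(a')\le2$ whenever $a+a'\le0$. This is clear if both numbers are nonpositive. If $a>0$, then $f(a')\le f(-a)$, and $f(a)+f(-a)=2e^{-a^2/2}\cosh a\le2$. Thus $\mathbb E_if(tW_i)\le1$ for $t>0$ in the symmetric case.

Also $f(a)\le1+a+a^2/2$ for all $a$. For $a\ge0$ use $a-a^2/2\le\log(1+a)$, and for $a\le0$ use $f(a)\le e^a$. Thus $\mathbb E_if(tW_i)\le e^{t^2v_i/2}$ in the second case.

In both cases $\exp(t\sum W_i-t^2\sum(W_i^2+v_i)/2)$ is a supermartingale. Apply Markov's inequality with $t=w/v$. □

**Lemma 2** Suppose the cuts are valid and informative at $x^*$. Consider a descent at scale $j$, possibly stopped early, whose projection set contains $x^*$ and whose cuts are all drawn in $\mathbb B(x^*,12r_j)$. With probability at least $1-3e^{-b}$, at every time $t$ reached, the descent is stable and

$$\|x_t-x^*\|^2\le\|y-x^*\|^2+3r_j^2-\frac{100r_j^2}{T}\sum_{i<t}\left(\frac{2\|x_i-x^*\|}{r_j}-1\right).\tag{10}$$

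*Proof of Lemma 2.* Set all summands to zero after stopping. For a unit vector $w$, iterating (2) gives
$$\mathbb E\exp\Big(\sum_i(w^\top P^{-1/2}G_i)^2/K_j^2\Big)\le2^T.$$
So $\sum_i(w^\top P^{-1/2}G_i)^2$ exceeds $2K_j^2T$ with probability at most $e^{-T}$. By the second standard fact, the first part of (4) holds throughout, except with probability $9^qe^{-T}\le e^{-b}$.

The martingales $\eta\sum_i(\mathbb E_iG_i-G_i)^\top(x_i-x^*)$ and $\eta\sum_i(B_i-\mathbb E_iB_i)$ have conditionally sub-Gaussian increments. This follows from (2), $P\preceq I$, and $|B_i-\delta|\le K_jr_j$. By (8), each has total variance proxy at most $C\eta^2TK_j^2r_j^2\le C\varepsilon r_j^4/b$. For $C_0$ large, the exponential maximal inequality shows that each ever exceeds $r_j^2$ with probability at most $e^{-b}$.

Outside these three events, $\sum_{i<t}B_i\le30h_jT+r_j^2/\eta\le31h_jT$. Substituting (3) into (9) gives (10). □

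### 8.2 Confidence and Budget Results

*Proof of Theorem 1.* Condition on $c$ and translate so that $c=0$. An error is possible only if some $x_0\in\mathscr A$ has $R_0\equiv\|x_0\|>R$. Fix one such point. It suffices to show that the ball is then returned with probability at most $\alpha$. Define

$$u=x_0/R_0,\qquad a=\sqrt{\ell/q}+\sqrt{u^\top Pu},$$

so that $r/R_0\le a/6400$. By construction $\|y_j\|\le8r_j$ for every $y_j$ generated.

*The start.* Write $\theta=\xi/\|\xi\|$ with $\xi$ standard normal. The event $u^\top\xi\ge\sqrt\ell$ has probability at least $e^{-\ell}/4$. Independently, the component of $\xi$ orthogonal to $u$ has squared norm at most $2q$ with probability at least $1/2$. Together these events imply $u^\top\theta\ge\sqrt{\ell/(3q)}$.

The symmetric variable $u^\top Z$ has variance $u^\top Pu$ and fourth moment at most $3(u^\top Pu)^2$. By the Paley–Zygmund inequality, $u^\top Z\ge\sqrt{u^\top Pu}/2$ with probability at least $3/32$. Therefore

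$$\mathbb P(u^\top y_0\ge ar)\ge3e^{-\ell}/256\ge p.\tag{11}$$

*One round.* Suppose round $j$ is won at time $t$, and let $W_i=G_i^\top(x_0-x_i)-B_i$. Stability gives $\eta\sum_{i<t}B_i\le1550r_j^2$. Expanding (9) with $z=x_0$ and dividing by $2R_0$ gives

$$u^\top x_t\ge u^\top y_j-\frac{1600r_j^2}{R_0}-\frac\eta{R_0}\sum_{i<t}W_i\ \ge\ u^\top y_j-\frac{4^jar}{4}-\frac\eta{R_0}\sum_{i<t}W_i.\tag{12}$$

Since $\|x_i\|\le11r_j$, we have
$$W_i^2\le3\left(R_0^2(u^\top G_i)^2+121r_j^2\|G_i\|^2+B_i^2\right),\qquad B_i^2\le2h_j^2+2K_j^2r_j^2.$$
By (4) and (8),

$$\frac{\eta^2}{R_0^2}\sum_{i<t}W_i^2\le\frac{3\varepsilon r_j^2}{b}\left(4u^\top Pu+\frac{486r_j^2}{R_0^2}\right)\le\frac{15\varepsilon(4^jar)^2}{b}.$$

Under (V2), condition (2) implies $\mathbb E_iG_iG_i^\top\preceq K_j^2P$, so the same bound holds with $\mathbb E_iW_i^2$ in place of $W_i^2$.

Call round $j$ *exceptional* if it is won and $(\eta/R_0)\sum_{i<t}W_i\ge4^jar/4$. By Lemma 1 this has probability at most $e^{-b/(960\varepsilon)}\le e^{-b}$. Moreover,

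$$\sum_{j\ge0}3e^{-(\ell+j+10)}\le p/10.\tag{13}$$

*The streak.* If $u^\top y_j\ge4^jar$ and round $j$ is won without being exceptional, then (12) gives $u^\top x_t\ge4^jar/2$. Hence $u^\top y_{j+1}\ge4^{j+1}ar$. A trial that has the start in (11) and is won with no exceptional round would therefore satisfy

$$4^{J_0}ar\le\|y_{J_0}\|\le8\cdot2^{J_0}r.$$

This contradicts $a\ge q^{-1/2}$ and $2^{J_0}>8\sqrt q$. By (11) and (13), each trial is lost with probability at least $0.9p$. The trials are independent given $c$. By the Chernoff bound, fewer than $mp/2$ are lost with probability at most $e^{-mp/20}\le\alpha$. □

*Proof of Theorem 2.* Summing $T$ over the descents in Steps 1 and 2 gives the budget.

In Step 1, suppose $\|z_{j+1}-x^*\|\le2r_j$, which holds for $j=J-1$. Then $x^*$ belongs to the projection set, and all iterates lie within $4r_j$ of it. Inequality (10) at $t=T+1$ shows that the average of $2\|x_i-x^*\|/r_j-1$ is at most $7/100$. Hence $\|z_j-x^*\|\le r_j$. By induction, $\|c-x^*\|\le r$ except with probability $\sum_j3e^{-j}\alpha/10\le\alpha/2$.

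Condition on such a center. In round $j$ we have $\|y_j-x^*\|\le9r_j$, and cuts are drawn only at points with $r_j<\|x_i-x^*\|\le12r_j$. On the event of Lemma 2, the descent is stable and

$$\|x_t-x^*\|^2\le\left(84-100(t-1)/T\right)r_j^2.$$

Thus $\|x_t-c\|\le11r_j$ and time $T+1$ is never reached, so the round is won. By (13), a trial is lost with probability at most $p/10$. By the Chernoff bound, at least $mp/2$ trials are lost with probability at most $e^{-mp/20}\le\alpha/2$. Otherwise $\mathscr S\subseteq\mathbb B(c,R)\subseteq\mathbb B(x^*,2R)$. □

### 8.3 Results for Gradient and Comparison Cuts

The inputs (5) satisfy $\ell\le q$, $h_0=\ell\Delta/(C_1\kappa q)\ge\delta$, and $R^2=\Delta/(2\Lambda)$. For $\mu\in\mathscr M(\lambda,\kappa)$ with minimizer $x^*$, it follows that $\mathbb B(x^*,2R)\subseteq\mathscr A_\Delta$. For Theorems 3 and 5 it therefore remains to check the cuts and bound $n_j$.

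*Proof of Theorem 3.* The cuts satisfy (V1), and $B=\delta\le h_j$. Let $t=\|x-x^*\|\le12r_j$. Then
$$\nabla\mu(x)^\top(x-x^*)\ge\lambda t^2\ge h_j(2t/r_j-1),$$
which is (3). The normal variable $v^\top G$ has squared mean at most $288q\Lambda^2r_j^2\,v^\top Pv$ and variance at most $2\,\mathrm{tr}\,\Sigma\,v^\top Pv$. This gives (2). Finally,

$$n_j\le C\left(q\kappa^2+\frac{\mathrm{tr}\,\Sigma}{\lambda^2r_j^2}\right)\le C\left(q\kappa^2+4^{-j}\,\frac{\kappa q\,\mathrm{tr}\,\Sigma}{\lambda\Delta}\right).$$

Apply Theorem 2. □

*Proof of Theorem 4.* For each $r=2^{-i}D$ with $0\le i\le k$, run DN with gradient cuts at level $\alpha/(k+1)$, using
$$\ell=1,\quad P=I/q,\quad J=k+J_0,\quad K_j^2=q\bar\sigma^2,\quad h_j=\delta+\gamma r_j/2.$$
Return the intersection of the outputs. Confidence follows from Theorem 1 and a union bound. The budget follows from $n_j\le5q\bar\sigma^2/\gamma^2$.

If $D\le2r_\mu(\gamma)$, the radius bound is trivial. Otherwise consider the smallest grid radius $r>2r_\mu(\gamma)$. It satisfies $r\le\max\{4r_\mu(\gamma),2^{-k}D\}$. Choose $s<r/2$ and $x^*$ as in the definition of $r_\mu(\gamma)$. For $t=\|x-x^*\|\ge s$, convexity gives

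$$\nabla\mu(x)^\top(x-x^*)\ge\mu(x)-\mu(x^*)\ge t(\delta/s+\gamma)\ge2th_j/r_j.$$

For $t<s$, the left side of (3) is nonnegative and the right side is negative. The cuts of this run are therefore informative, and Theorem 2 applies. □

*Proof of Theorem 5.* Let $\psi(d)=\int_0^de^{-t^2/(2\omega^2)}\,dt$ and $f(y)=\psi(\mu(y)-\mu(x))$. The noise in a comparison is $\mathscr N(0,\omega^2)$, so $\mathbb EU(y)=f(y)$.

Put $y=x+sV$. The divergence theorem on $\mathbb B(x,s)$, applied to $f$ and to the field $z\mapsto f(z)(z-x)$, gives

$$\mathbb EG=\mathbb E\nabla f(y),\qquad\mathbb EB=\delta+\mathbb E\left[\nabla f(y)^\top(y-x)\right].$$

Since $0<\psi'\le1$, every $\mu\in\mathscr M$ and $x_0\in\mathscr A$ satisfy

$$\mathbb EW=\mathbb E\left[\psi'(\mu(y)-\mu(x))\,\nabla\mu(y)^\top(x_0-y)\right]-\delta\le0.$$

For unit $v$, the left side of (2) equals $\mathbb E\exp(q(v^\top\theta)^2/4)\le\sqrt2$. Also $|B-\delta|\le2q\nu\le K_jr_j$. The cuts satisfy (V2), so Theorem 1 gives confidence.

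Now let $\mu\in\mathscr M(\lambda,\kappa)$ and $t=\|x-x^*\|\le12r_j$. On $\mathbb B(x,s)$ we have $s\|\nabla\mu\|\le13s\Lambda r_j=26h_j\le\omega$. Hence $\mathbb EB\le27h_j$ and $1/2\le\psi'(\mu(y)-\mu(x))\le1$. Furthermore,

$$\nabla\mu(y)^\top(x-x^*)\ge\lambda t^2-\Lambda st=\lambda t(t-r_j/4).$$

If $t\ge r_j/4$, the left side of (3) is at least $\lambda t(t-r_j/4)/2$. This is at least the right side because $4t^2-3tr_j+r_j^2\ge0$. If $t<r_j/4$, the left side is at least $-\lambda r_j^2/64$ and the right side is at most $-\lambda r_j^2/16$. The cuts are therefore informative.

Each cut uses four replications, and

$$n_j\le C\kappa^2q^2\left(1+\frac{\tau^2}{h_j^2}\right)\le C\left(\kappa^2q^2+16^{-j}\,\frac{\kappa^4q^4\tau^2}{\Delta^2}\right).$$

Apply Theorem 2. □

### 8.4 Hiding an Acceptable Solution

Let $\mu\in\mathscr M(\lambda,\kappa)$, normalized so that $x^*=0$ and $\mu(0)=0$. From now on set $R^2=4\Delta/\lambda$. Then $\mu(Ru)\ge2\Delta$, so $Ru\notin\mathscr A_\Delta$, for every unit vector $u$.

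We use the standard duality between curvature and smoothness: a closed convex function is $a$-strongly convex if and only if its conjugate is finite with a $(1/a)$-Lipschitz gradient. Define $\mu_u$ through its conjugate,

$$\mu_u^*(g)\equiv\max\left\{\mu^*(g),\ Ru^\top g-\delta+\frac{\|g\|^2}{4\Lambda}\right\}.$$

**Lemma 3** The function $\mu_u$ belongs to $\mathscr M$, and $Ru$ is $\delta$-optimal for it. Fix $x$, and let $g=\nabla\mu(x)$ and $\rho=u^\top g/\|g\|$, with $\rho=0$ if $g=0$. The values and gradients of $\mu_u$ and $\mu$ agree at $x$ unless

$$\rho>\max\left\{\frac{\|g\|}{4\Lambda R},\ \sqrt{\frac{\delta}{4\kappa\Delta}}\right\}.\tag{14}$$

In all cases,

$$\frac{\|\nabla\mu_u(x)-\nabla\mu(x)\|^2}{2\Lambda}\le\mu(x)-\mu_u(x)\le32\kappa^2\Delta\rho^4.\tag{15}$$

*Proof of Lemma 3.* The function $\mu_u^*$ is $1/(2\Lambda)$-strongly convex, so $\mu_u\in\mathscr M$. We have $\inf\mu_u=-\mu_u^*(0)=0$ and $\mu_u(Ru)=\sup_w\{Ru^\top w-\mu_u^*(w)\}\le\delta$.

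Let $F(w)=\mu^*(w)-x^\top w+\mu(x)$, and define $F_u\ge F$ by replacing $\mu^*$ with $\mu_u^*$. Then

$$\frac{\|w-g\|^2}{2\Lambda}\le F(w)\le\frac{\|w-g\|^2}{2\lambda}.$$

The minimum of $F_u$ is $\mu(x)-\mu_u(x)$, and it is attained only at $g'=\nabla\mu_u(x)$. If $\mu_u^*(g)=\mu^*(g)$, then $F_u(g)=0$, so the values and gradients agree.

Otherwise, $\mu^*(g)\ge\|g\|^2/(2\Lambda)$ gives

$$R\rho\|g\|>\delta+\frac{\|g\|^2}{4\Lambda}\ge\|g\|\sqrt{\delta/\Lambda},$$

which implies (14). Let $w=g-(u^\top g)u$. Since $u^\top w=0$ and $\mu^*(w)\ge\|w\|^2/(2\Lambda)$, we have $F_u(w)=F(w)$. Therefore

$$\frac{\|g'-g\|^2}{2\Lambda}\le F(g')\le F_u(g')\le F(w)\le\frac{\rho^2\|g\|^2}{2\lambda}\le32\kappa^2\Delta\rho^4,$$

where the last step uses $\|g\|<4\Lambda R\rho$. □

### 8.5 Optimal Budget Results

Write $\mathbb P$ and $\mathbb P_u$ for the laws of a procedure's entire history under $\mu$ and $\mu_u$. Pointwise confidence gives $\mathbb P_u(Ru\notin\mathscr S)\le\alpha$. By the data-processing inequality,

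$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_u)\ge\mathbb P(Ru\notin\mathscr S)\log(1/\alpha)-\log2.\tag{16}$$

Below, $N$ is the budget and $u$ is uniform on the unit sphere.

*Proof of Theorem 6.* One replication at $x$ contributes the divergence

$$\frac{\|\nabla\mu_u(x)-\nabla\mu(x)\|^2}{2\sigma^2}+\frac{(\mu(x)-\mu_u(x))^2}{2\tau^2}.$$

By Lemma 3 and (7), its average over $u$ is, for every $x$, at most

$$C\kappa^4\left(\frac{\lambda\Delta}{q^2\sigma^2}+\frac{\Delta^2}{q^4\tau^2}\right)e^{-q\delta/(16\kappa\Delta)}\le\frac{C\kappa^4}{M}\,e^{-q\delta/(16\kappa\Delta)}.$$

Under $\mathbb P$, the simulated solutions do not depend on $u$. By the chain rule, the average of $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_u)$ is at most $N$ times this bound. Resolution and (16) show that the average is at least $\frac12\log(1/\alpha)-\log2\ge\frac14\log(1/\alpha)$. This proves (a).

Part (b) follows from Theorem 1, Theorem 3 with $\Sigma=\sigma^2I$, and Theorem 5. □

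*Proof of Theorem 7.* Confidence for $\delta$ implies confidence for tolerance zero, so take $\delta=0$. Condition on the simulated solutions $x_1,\dots,x_N$, listed with repetition. Suppose that $N$ is at most $\epsilon\le1$ times the minimum in the theorem.

With $g'=\nabla\mu_u(x)$, the inclusion $x\in\partial\mu_u^*(g')$ means that
$$x=(1-t)\,g'/\lambda+t\left(Ru+g'/(2\lambda)\right)\quad\text{for some }t\in[0,1].$$
Rearranging,

$$\nabla\mu_u(x)-\nabla\mu(x)=-a_u(x)\left(u-\frac{x}{2R}\right),\qquad0\le a_u(x)\le2\lambda R,$$

where we take $a_u(x)=0$ if the left side vanishes. When it does not vanish, Lemma 3 gives $\|x\|<4R\rho$ and bounds its norm by $4\lambda R\rho^2$. Treating $\rho\le1/4$ and $\rho>1/4$ separately yields

$$a_u(x)\le32\lambda R\rho^2,\qquad a_u(x)\|x\|/(2R)\le64\lambda R|\rho|^3.$$

Let $\mathbb Q_u$ be obtained from $\mathbb P$ by shifting the mean of the $i$th gradient estimator by $-a_u(x_i)u$, for each $i$. By (7) and (15),

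$$\mathbb E_u\,\mathrm{KL}(\mathbb Q_u\,\|\,\mathbb P_u)\le CN\left(\frac{\lambda\Delta}{q^3\sigma^2}+\frac{\Delta^2}{q^4\tau^2}\right)\le C\epsilon,\qquad\mathbb E_u\sum_i\frac{a_u(x_i)^2}{\sigma^2}\le C\epsilon\sqrt q.$$

The last sum exceeds $\sqrt{\epsilon q}$ on a set of directions of probability at most $C\sqrt\epsilon$. For those directions, reset $a_u=0$ and hence $\mathbb Q_u=\mathbb P$. With $u'$ an independent copy of $u$, the Gaussian likelihood ratios give

$$1+\chi^2(\mathbb E_u\mathbb Q_u\,\|\,\mathbb P)=\mathbb E\exp\left(u^\top u'\sum_i\frac{a_u(x_i)a_{u'}(x_i)}{\sigma^2}\right)\le\mathbb E\,e^{\sqrt{\epsilon q}\,|u^\top u'|}\le1+C\sqrt\epsilon.$$

Together with Pinsker's inequality, these bounds show that $\mathbb P$ and $\mathbb E_u\mathbb P_u$ are within $C\epsilon^{1/4}$ in total variation. This remains true after averaging over a randomized design.

The event that $\mathscr S$ misses the sphere of radius $R$ has probability at least $1/2$ under $\mathbb P$ and at most $1/16$ under every $\mathbb P_u$. Hence $\epsilon$ is bounded below by a positive absolute constant. □

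*Proof of Theorem 8.* The change of variables $x\mapsto H^{1/2}x$ makes the Hessian $I$ and the gradient covariance $\Gamma$. Part (a) then follows from Theorems 1 and 3 with $\lambda=\kappa=1$, because $\Delta L^2\to0$ as $\Delta\to0$.

For (b), take the origin at the center of the set of allowed minimizers. Suppose that $N=\lfloor c_1q\,\mathrm{tr}\,\Gamma/(\beta\Delta)\rfloor$ replications suffice. Draw the minimizer $z\sim\mathscr N(0,\Gamma/N)$. For small $\Delta$, it is an allowed minimizer with probability at least $3/4$. Apply Lemma 3 and (16) to $\|x-z\|^2/2$. The divergence, averaged over $z$ and $u$, is at least $\frac38\log16-\log2=\frac12\log2$.

Given $z$, the vectors $x_i-G(x_i)$ are independent $\mathscr N(z,\Gamma)$. Hence, given the history when $x_i$ is chosen, $w_i\equiv x_i-z$ is normal with covariance at least $\Gamma/(2N)$. Whatever its mean,

$$\mathbb E\exp\left(-N\|w_i\|^2/\|\Gamma\|\right)\le\det(I+\Gamma/\|\Gamma\|)^{-1/2}\le\exp\left(-\mathrm{tr}\,\Gamma/(4\|\Gamma\|)\right).$$

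By Markov's inequality, $\|w_i\|^2\le\mathrm{tr}\,\Gamma/(8N)$ has probability at most $\exp(-\mathrm{tr}\,\Gamma/(8\|\Gamma\|))\le e^{-\beta}$. Outside this event, (14) requires $\rho^2>\mathrm{tr}\,\Gamma/(512N\Delta)$. By (7), (15), and the chain rule, the averaged divergence is at most

$$\frac{CN\Delta\|\Gamma^{-1}\|}{q^2}\left(e^{-\beta}+\exp\left(-\frac{q\,\mathrm{tr}\,\Gamma}{2048N\Delta}\right)\right)\le\frac{Cc_1e^\beta}{\beta}\left(e^{-\beta}+e^{-\beta/(2048c_1)}\right).$$

Since $\beta\ge\log2$, this is less than $\frac12\log2$ for a sufficiently small absolute constant $c_1$, a contradiction. □
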